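\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\title{When Does Noise Search Improve a Diffusion Sample?\\ Exact Worst Cases and the Safe Allocation Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise search draws several noises at a step of a diffusion sampler, scores a look-ahead prediction for each, and continues from the best. Its budget is allocated by adding up the gains in these look-ahead scores. We ask when the final sample improves as well, and we answer in the small-step limit, for an exact denoiser and arbitrary compactly supported data. First, with the usual one-step look-ahead and in dimension at least two, search is safe for all data if and only if the verifier is affine. Second, we determine the exact worst case for every continuously differentiable verifier. An arbitrarily small concave perturbation of a linear verifier lets search, even under a uniform schedule, turn almost the best score into almost the worst. Third, when the look-ahead follows the probability flow to the end, we classify the safe allocation rules among those that depend on the noise level, the current score and the current sensitivity. A rule is safe for all data, verifiers and samplers if and only if its search intensity is proportional to the sensitivity, with a coefficient that never decreases along the trajectory. Such rules improve the final score in stochastic order. Offline schedules and threshold rules are not among them. We also find the best safe allocation at small budgets.
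\end{abstract}

\noindent\textbf{Key words:} computational budget allocation; diffusion models; noise search; stochastic dominance; convex envelopes

\section{Introduction}

A diffusion model turns Gaussian noise into a sample through a long sequence of denoising steps \citep{ho,song}. Each step injects fresh noise, and extra computation can be spent on choosing it. The sampler proposes several noises, predicts the sample that each would lead to, and keeps the one whose prediction is preferred by a scoring function, the \emph{verifier} \citep{li,ma,ramesh}. The prediction is usually the output of the denoiser, which is called \emph{light} verification. \emph{Heavy} verification refines it by following the deterministic sampler toward the end of the trajectory.

\citet{cao} ask where along the trajectory a search budget should go. They show that $K$ candidates raise the predicted score at a step by about the step's sensitivity times $a_K$, the expected maximum of $K$ standard Gaussians. Maximizing the sum of these gains gives a water-filling allocation. Their goal, however, is the expected score of the \emph{final} sample. They prove that the two objectives agree for driftless dynamics with a linear verifier, and they leave open both the effect of search on later steps and the role of heavy verification.

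We study the final score directly. The least one can ask of an allocation is that it be \emph{safe}: spending the budget should not be worse than leaving it unspent. One could always compare the output with an unsearched sample, but this only discards a harmful search after paying for it. We make no smoothness assumption on the denoiser beyond what holds automatically, and we do not linearize the interaction between steps.

Our contributions are as follows.

First, under light verification in dimension at least two, the verifiers that are safe for every data distribution are exactly the affine ones (Theorem~\ref{thm:affine}).

Second, we compute the worst case of light verification (Theorem~\ref{thm:floor}). It is the largest convex minorant of the verifier that does not decrease where the verifier increases. Every offline schedule with enough early search approaches it on some data set. One concave direction along a level set makes this worst case the global minimum (Corollary~\ref{cor:collapse}). At low noise, in contrast, the sum of per-step gains approximates the true gain for all data (Proposition~\ref{prop:late}).

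Third, under heavy verification we classify the safe memoryless allocation rules (Theorem~\ref{thm:rules}). In the notation above, the expected value of $a_K$ must be \emph{proportional} to the current sensitivity, and the ratio must never fall as denoising proceeds.

Fourth, we quantify what safe rules gain. They pay for divergence from the data with score, they tolerate an inexact look-ahead at a cost independent of the budget, and they can approach the optimal score--divergence trade-off (Proposition~\ref{prop:gain}). At small budgets, the best score-independent safe rule is determined by a single starting time (Proposition~\ref{prop:start}).

\subsection{Related Literature}

\emph{Errors in intermediate scores.} It is well known that the score of a conditional mean differs from the conditional mean of the score. \citet{chung} bound this Jensen gap. It is also known that errors in a value function accumulate under greedy decisions \citep{singh}, which motivates backtracking and particle methods \citep{rohatgi,golowich,zhu}. In those analyses the error is an input to the problem. Here it is generated by a given verifier and an exact denoiser, and we determine its worst effect.

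\emph{Flow look-ahead and annealing.} \citet{yeh} score noises through the probability flow, and \citet{li} select candidates by a softmax. Closest to Section~\ref{sec:heavy} is the work of \citet{sabour}, who combine flow-map guidance with importance weights to sample a tilted law. The invariance in Lemma~\ref{lem:invariant} is implicit in their weights. Our safe rules are a form of simulated annealing \citep{kirkpatrick}, and Proposition~\ref{prop:gain}(i) is a form of the Clausius inequality. To our knowledge, it has not been shown before that these rules give stochastic dominance without weights or mixing assumptions, or that they are the only rules that do.

\emph{Techniques.} We write the sampler as stochastic localization \citep{eldan,montanari}. The duality between trees and convex functions in Theorem~\ref{thm:floor} follows the pattern of \citet{aumann}. Codes that become decodable at a prescribed noise level are classical, and \citet{xun} use a related mechanism for lower bounds on diffusion sampling. Our dominance argument is a Neyman--Pearson comparison in the spirit of \citet{blackwell}. One converse construction is a ratchet like that of \citet{buttiker}.

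\medskip
\noindent\emph{Organization.} Section~\ref{sec:model} sets up the model. Sections~\ref{sec:light} and~\ref{sec:heavy} analyze light and heavy verification. Section~\ref{sec:alg} gives an algorithm, and Section~\ref{sec:end} concludes. The appendices contain the proofs.

\section{Model and Problem Formulation}\label{sec:model}

\subsection{The Sampler}

Let $X$ have a compactly supported law $\mu$ on $\R^d$, and let $Y_t$ be $tX$ plus an independent standard Brownian motion. The signal-to-noise ratio $t$ increases along the denoising trajectory. Write $p_t$ for the density of $Y_t$. Given $Y_t=y$, the law of $X$ is proportional to $e^{\ip yx-t|x|^2/2}\mu(dx)$. Its mean $D_t(y)$ is the exact denoiser, its covariance is $A_t(y)=\nabla D_t(y)$, and $\nabla\log p_t(y)=D_t(y)-y/t$. In its own filtration $(\mathcal F_t)$, the process solves
\[
dY_t=D_t(Y_t)\,dt+dW_t,\qquad Y_0=0,
\]
and $D_t(Y_t)\to X$. This is the usual reverse diffusion after rescaling. We call it the \emph{standard sampler}.

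The \emph{probability flow} $dy/dt=F_t(y):=\frac12(D_t(y)+y/t)$ has the same marginals. A \emph{general sampler} mixes this flow with Langevin dynamics:
\begin{equation}\label{eq:sampler}
dY=\Bigl[\dot t\,F_t(Y)+\tfrac12g^2\nabla\log p_t(Y)\Bigr]d\tau+g\,dW,\qquad Y_0\sim p_{t_-}.
\end{equation}
The clock $\tau$ runs over a bounded interval $[0,\tau_+]$. The level $t(\tau)$ is continuous, piecewise smooth and nondecreasing from $t_->0$ to $t_+<\infty$, and the noise coefficient $g(\tau)\ge0$ is bounded and piecewise smooth. The output is $D_{t_+}(Y_{\tau_+})$. Taking $\dot t=g=1$ gives the standard dynamics, and a pause ($\dot t=0$) is a corrector phase \citep{song}.

\subsection{Search and Its Intensity}

Let $v:\R^d\to\R$ be the verifier, and let $\Psi_t(y)$ be the continuously differentiable look-ahead score used to compare candidates. Put
\[
\sigma=g\,|\nabla\Psi_t|,\qquad n=\nabla\Psi_t/|\nabla\Psi_t|,
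\]
with $n=0$ where the gradient vanishes. For an Euler step of size $h$, the sensitivity of \citet{cao} is $\sqrt h\,\sigma$, and the best of $K$ noises has mean close to $a_Kn$. We therefore measure search by its \emph{intensity} $\gamma=\E[a_K]/\sqrt h$. The searched sampler is
\begin{equation}\label{eq:search}
dY=(\text{unsearched drift})\,d\tau+g\,(dW+\gamma n\,d\tau).
\end{equation}

\begin{lemma}\label{lem:limit} (Small-step limit.)
Let $\gamma\ge0$ be a bounded function of $(\tau,y)$ such that $\gamma n$ is continuous almost everywhere. At each Euler step, draw a second candidate with probability $\sqrt{\pi h}\,|\gamma n|$ and keep the better one. As $h\to0$, the path converges in law to \eqref{eq:search} on bounded time intervals.
\end{lemma}

All our theorems concern \eqref{eq:search}. In this limit the additive objective of \citet{cao} becomes $\E\int\gamma\sigma\,d\tau$.

\subsection{The Safety Problem}

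\begin{definition} (Schedule.)
A \emph{schedule} is a bounded, nonnegative, progressively measurable process $\gamma$ that vanishes after a fixed time. It is \emph{offline} if it is deterministic. We write $J(\gamma)$ for the expected verifier score of the output.
\end{definition}

Let $\PP$ and $\QQ$ be the unsearched and searched laws. By Girsanov's theorem,
\begin{equation}\label{eq:girsanov}
\tfrac12\int\gamma^2\,d\tau\le H\ \text{a.s.}\quad\Longrightarrow\quad
\Bigl\|\frac{d\QQ}{d\PP}\Bigr\|_{L^q(\PP)}\le e^{(q-1)H}\quad(q\ge1).
\end{equation}
The additive objective is always nonnegative. We ask when $J(\gamma)-J(0)$ is nonnegative too, and how negative it can be otherwise.

\section{Analysis of Light Verification}\label{sec:light}

In this section we use the standard sampler with output $X$, and $\Psi_t=v\circ D_t$.

\subsection{The Safe Verifiers}

\begin{theorem}\label{thm:affine} (Only affine verifiers are always safe.)
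Let $d\ge2$ and $v\in C^1(\R^d)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $v$ is affine.
\item[(ii)] $J(\gamma)\ge J(0)$ for every data law and every schedule.
\item[(iii)] $J(\mathbf 1_{[0,\epsilon]})\ge J(0)$ for every data law with at most three atoms and every $\epsilon>0$.
\end{enumerate}
For $d=1$, the same holds with ``monotone'' in place of ``affine''.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:light}. This one rests on the fact that a short initial search is harmful whenever
\begin{equation}\label{eq:criterion}
\ip{A\nabla v(m)}{\Cov(X,v(X))}<0,
\end{equation}
where $m$ and $A$ are the mean and covariance of $\mu$. Harm does not require unusual data. Suppose that $\kappa=\E[(X-m)|X-m|^2]$ is nonzero. It lies in the range of $A$, so there is a target $z$ with $A(z-m)=\kappa/4$. For $v(x)=-|x-z|^2/2$, the left side of \eqref{eq:criterion} is $-|\kappa|^2/16$. Searching for samples near $z$ then increases their mean squared distance from $z$.

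\subsection{The Exact Worst Case}

We now let the verifier read $k$ features of a sample of arbitrary dimension. Fix a bounded open convex set $\Omega\subset\R^k$ and $v\in C^1(\R^k)$, applied to the first $k$ coordinates. For $m\in\Omega$, let $\mathcal M(m)$ be the set of compactly supported laws on $\Omega\times\R^{d-k}$, over all $d\ge k$, whose features have mean $m$. Let $\hat v$ be the concave envelope of $v$ on $\Omega$.

\begin{definition} (Floor of a verifier.)
The segment from $z$ to $z'$ is \emph{ascending} if $\ip{\nabla v}{z'-z}>0$ at all of its points, including the endpoints. A \emph{certificate} is a convex function $u\le v$ on $\Omega$ such that $u(z)\le u(z')$ for every ascending segment in $\Omega$. The \emph{floor} $v^\flat$ is the supremum of all certificates.
\end{definition}

\begin{theorem}\label{thm:floor} (Worst case of light verification.)
Let $m\in\Omega$.
\begin{enumerate}
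\item[(i)] For every $\mu\in\mathcal M(m)$ and every schedule, $J(\gamma)\ge v^\flat(m)$ and $J(0)\le\hat v(m)$.
\item[(ii)] Suppose that $\nabla v(m)\ne0$. For every $\eta>0$ there is $\epsilon>0$ with the following property. For every offline schedule with $\int_0^\epsilon\gamma\,dt\ge1$, some finitely supported $\mu\in\mathcal M(m)$ has
\[
J(\gamma)\le v^\flat(m)+\eta\qquad\text{and}\qquad J(0)\ge\hat v(m)-\eta.
\]
\end{enumerate}
Hence, when $\nabla v(m)\neq0$, the supremum of the loss $J(0)-J(\gamma)$ is exactly $\hat v(m)-v^\flat(m)$.
\end{theorem}

Part (ii) covers the uniform schedule once its budget is large, as well as any other profile that starts at the beginning of the trajectory and is scaled up. The floor is often explicit.

\begin{corollary}\label{cor:collapse} (Convexity and collapse.)
If $v$ is convex, then $v^\flat=v$. If $v\in C^2$, $\nabla v(m)\ne0$, and $\ip e{\nabla^2v(m)e}<0$ for some $e\perp\nabla v(m)$, then $v^\flat(m)=\inf_\Omega v$.
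\end{corollary}

For example, let $v(x)=x_1-\delta x_2^2$ on $(-1,1)^2$, with any $\delta>0$. At every state, the look-ahead score is within $\delta$ of the true conditional expectation of the score. Yet for every sufficiently strong uniform search there is a data set with $J(0)\ge0.99$ and $J(\gamma)\le-1$. The mechanism is a cycle. The prediction of $x_2$ spreads out, which costs a little score. Search brings it back toward zero almost along a level set, paying with $x_1$. Then the cycle repeats. The Jensen gap bounds the loss in one cycle but not the number of cycles.

\subsection{Search at Low Noise}

The collapse uses search at high noise. Late search admits a guarantee for all data.

\begin{proposition}\label{prop:late} (Accuracy of the additive objective.)
Let $v\in C^2$ satisfy $-L\preceq\nabla^2v\preceq L$ for a positive semidefinite matrix $L$. If $\gamma$ vanishes before $t_->0$ and $\frac12\int\gamma^2dt\le H$ almost surely, then
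\[
\Bigl|J(\gamma)-J(0)-\E_\QQ\!\int\gamma\sigma\,dt\Bigr|
\le\frac{2(1+H)\,(\tr L+2H\|L\|)}{t_-}.
\]
The order $H^2/t_-$ is attained as $H\to\infty$, already with $d=L=1$ and two data points.
\end{proposition}

The bound involves the curvature of the verifier alone. It is independent of the data and of the derivatives of the denoiser, and it bounds the possible loss from late search.

\section{Analysis of Allocation under Heavy Verification}\label{sec:heavy}

Fix $0<t_-<t_+<\infty$. Let $v$ be smooth, and let $T_t(y)$ be the output obtained by following the probability flow from $(t,y)$ to $t_+$ and applying $D_{t_+}$. Heavy verification uses $\Psi_t=v\circ T_t$, so
\begin{equation}\label{eq:conserved}
\mathcal D\Psi_t:=\partial_t\Psi_t+\ip{F_t}{\nabla\Psi_t}=0.
\end{equation}
This score is still not the conditional expectation of the final score, because the sampler will inject more noise. It turns out that safety now depends on the allocation.

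\subsection{The Safe Allocation Rules}

\begin{definition} (Allocation rule.)
A \emph{rule} is a continuous map $\Gamma:[t_-,t_+]\times\R\times[0,\infty)\to[0,\infty)$. It sets $\gamma=\Gamma(t,\Psi_t,\sigma)$. It is \emph{universally safe} if, for every dimension, data law, smooth verifier, sampler \eqref{eq:sampler} and $c\in\R$,
\[
\QQ(\text{final score}>c)\ \ge\ \PP(\text{final score}>c).
\]
It is a \emph{cooling rule} if
\begin{equation}\label{eq:cooling}
\Gamma(t,s,\sigma)=\tfrac12\beta(t,s)\,\sigma,
\qquad\text{with }\beta(\cdot,s)\text{ nondecreasing for every }s.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:rules} (Classification of safe allocations.)
A rule is universally safe if and only if it is a cooling rule. Moreover, if a rule does not depend on $s$ and is not a cooling rule, then for every $\eta>0$ there are a two-point data law on $\R$, a smooth verifier and a sampler for which $J(0)\ge1-\eta$ and $J(\gamma)\le\eta$.
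\end{theorem}

The proofs for this section and the next are in Appendix~\ref{app:heavy}. The ratio $2\gamma/\sigma$ acts as an inverse temperature. If it varies with $\sigma$, then search responds differently to steep and gentle slopes, and a rough verifier can drive the sample downhill. If it decreases in time, then early search can commit to a rare high score that later search is too weak to retain. The theorem shows that these are the only two ways to fail.

A nonzero offline schedule ignores the current sensitivity, so it is not a cooling rule. Online water-filling does no search below a sensitivity threshold, so it is not proportional either. The part of the proof that excludes such rules needs no continuity in $\sigma$.

\begin{remark} (Offline schedules without correctors.)
The converse in Theorem~\ref{thm:rules} uses corrector phases. Nonzero offline schedules fail for the standard dynamics as well. Take data on $\{-1,1\}$ and smooth verifiers that converge uniformly to $-x$ on $[-1,1]$, but have positive derivative outside sets of vanishing measure. Since $T_t$ is an increasing diffeomorphism onto $(-1,1)$, we have $n\to1$ in $\PP$-probability. By Girsanov's theorem, the searched law converges to the law with added drift $\gamma$. This drift strictly increases the output, and so lowers the score.
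\end{remark}

\subsection{The Gain of a Cooling Rule}

Let $\rho_+$ be the searched law of the final latent. Write $\osc$ for the supremum of a function minus its infimum.

\begin{proposition}\label{prop:gain} (Efficiency and robustness.)
Let $\gamma=\frac12\beta(t)\sigma$, where $\beta$ is smooth, positive and nondecreasing.
\begin{enumerate}
\item[(i)] Let $\Psi$ be any smooth look-ahead score with $\Psi_{t_+}=v\circ D_{t_+}$, such that $\Psi$, $\mathcal D\Psi$ and their spatial derivatives are bounded. Then
\[
J(\gamma)-J(0)\ge\frac{\KL(\rho_+\|p_{t_+})}{\beta(t_+)}-\int_{t_-}^{t_+}\osc(\mathcal D\Psi_t)\,dt.
\]
\item[(ii)] Use heavy verification, $\dot t=g=1$ and constant $\beta$. Suppose that $|X|\le R$ and $t_-\le(2R^2)^{-1}\le t_+$. Let $\pi\propto e^{\beta\Psi_{t_+}}p_{t_+}$ and $C=e^{\beta\osc\Psi_{t_+}}$. Then
\[
\chi^2(\rho_+\|\pi)\le C\,(2R^2t_-)^{1/(2C)}.
\]
\end{enumerate}
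\end{proposition}

The integral in (i) vanishes for heavy verification. For an approximate flow map it measures the inconsistency of the map, and it does not grow with the budget. The law $\pi$ in (ii) maximizes the expected score minus $\KL(\cdot\|p_{t_+})/\beta$. A constant $\beta$ therefore attains this trade-off as $t_-\to0$, although the rate can be very slow when $\beta$ is large.

\section{A Safe Scheduling Algorithm}\label{sec:alg}

\subsection{Offline Profiling}

Let $S_\tau=\Psi_{t(\tau)}(Y_\tau)$ under heavy verification, and let $S_+$ be the final score. Unsearched pilot runs estimate
\[
\mathcal R(\tau)=\tfrac12\E_\PP(S_+-S_\tau)^2,\qquad
\mathcal C(\tau)=\tfrac12\E_\PP\int_\tau^{\tau_+}\sigma\,d\tau'.
\]
In Lemma~\ref{lem:limit}, the expected number of extra candidates is asymptotically $\sqrt{\pi/h}\;\E_\QQ\int\gamma\,d\tau$.

\begin{proposition}\label{prop:start} (Optimal cooling at small budgets.)
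Let $\beta(\tau)\ge0$ be bounded, nondecreasing and right-continuous, with $\beta(0-)=0$. For $\gamma=\frac12\epsilon\beta\sigma$ and $\epsilon\to0$,
\[
J(\gamma)-J(0)=\epsilon\int\mathcal R\,d\beta+o(\epsilon),\qquad
\E_\QQ\int\gamma\,d\tau=\epsilon\int\mathcal C\,d\beta+o(\epsilon).
\]
Hence the best first-order gain per unit of budget is $\sup_{\mathcal C>0}\mathcal R/\mathcal C$. It is approached by rules that start at one time and hold $\beta$ constant from then on.
\end{proposition}

\subsection{Online Control}

A cooling rule can also be run without estimating $\sigma$, at the price of two candidates per searched step.
\begin{enumerate}
\item Choose a nondecreasing $\beta$, for example by Proposition~\ref{prop:start}.
\item At each step with $\beta>0$, draw noises $\xi_1,\xi_2$ and compute their heavy scores $s_1,s_2$.
\item Keep $\xi_i$ with probability $e^{\beta s_i}/(e^{\beta s_1}+e^{\beta s_2})$.
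\end{enumerate}
The retained noise has covariance $I+o(1)$ and mean
\[
\tfrac12\E\bigl[(\xi_1-\xi_2)\tanh\bigl(\tfrac\beta2(s_1-s_2)\bigr)\bigr]
=\tfrac12\beta g\sqrt h\,\nabla\Psi+O(h).
\]
As in Lemma~\ref{lem:limit}, the procedure converges to \eqref{eq:search} with $\gamma=\frac12\beta\sigma$.

\section{Concluding Remarks}\label{sec:end}

A positive gain at every step does not imply a gain at the end. Under light verification, the guarantee that holds for all data is the floor $v^\flat$, and no strong offline schedule that starts early improves on it. Under heavy verification, every smooth verifier can be searched safely, and among memoryless rules this forces allocation in proportion to the current sensitivity.

The results have three limitations. They concern the small-step limit and worst cases, so they do not predict typical behavior on a coarse grid; the data sets in Theorem~\ref{thm:floor}(ii), in particular, use many unscored coordinates. Heavy verification needs a distilled flow map or several denoiser calls per candidate. Finally, Theorem~\ref{thm:rules} does not classify schedulers with memory, such as the full online controller of \citet{cao} or procedures that store their best completed sample.

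\appendix

\section{Proofs of the Results in Sections \ref{sec:model} and \ref{sec:light}}\label{app:light}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Only times with $g>0$ matter. Where $\nabla\Psi\ne0$, two candidates are asymptotically ranked by $\ip n\xi$, and the better one has mean $n/\sqrt\pi+o(1)$. The retained noise therefore has mean $O(\sqrt h)$ everywhere, and mean $\sqrt h(\gamma n+o(1))$ along states approaching a continuity point of $\gamma n$. Its covariance is $I+O(\sqrt h)$, and its fourth moment is bounded.

The usual martingale-problem argument \citep[Chapter~11]{sv} gives tightness, and shows that every limit solves \eqref{eq:search} with $\gamma n$ replaced by a bounded adapted process. By Girsanov's theorem, such a limit is absolutely continuous with respect to $\PP$, whose marginals at positive levels have densities. It thus spends no time at discontinuities of $\gamma n$, which identifies its drift. Girsanov's theorem also gives uniqueness in law.
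\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Let $V_t(y)=\E_\PP[v(X)\mid Y_t=y]$. Its gradient is the conditional covariance of $X$ and $v(X)$. Since $V_t(Y_t)$ is a bounded $\PP$-martingale,
\begin{equation}\label{eq:difference}
J(\gamma)-J(0)=\E_\QQ\int\gamma\ip n{\nabla V_t}\,dt.
\end{equation}
If $v$ is affine, then $V=\Psi$ and the integrand is nonnegative. If $d=1$ and $v$ is monotone, then $V_t$ and $\Psi_t$ are monotone in the same direction, with the same conclusion. Thus (i) implies (ii), which implies (iii).

Assume (iii). If \eqref{eq:criterion} held, then $\ip n{\nabla V_t}$ would be continuous and negative at $(t,y)=(0,0)$. Then \eqref{eq:difference} would be negative for $\gamma=\mathbf 1_{[0,\epsilon]}$ and small $\epsilon$. So \eqref{eq:criterion} fails for all laws with at most three atoms.

For two atoms $a,b$, this says that $(v(b)-v(a))\ip{\nabla v(z)}{b-a}\ge0$ for all $z$ strictly between them. Suppose that the restriction $\varphi$ of $v$ to a line had derivatives of opposite signs at $s_1<s_2$. Then $\varphi(a)=\varphi(b)$ whenever $a<s_1$ and $b>s_2$, which forces $\varphi'(s_1)=0$, a contradiction. Hence $v$ is monotone on every line. This settles $d=1$.

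For $d\ge2$, each set $\{v<c\}$ is open and convex with convex complement. The nontrivial ones are nested half-spaces, so they are parallel. After a rotation, $v(x)=\varphi(x_1)$ with $\varphi$ nondecreasing. Suppose that $\varphi$ is not affine. Choose $\bar x$ with $\varphi'(\bar x)>0$ and an interval around it on which $\varphi$ is not affine. Let $X_1$ have mean $\bar x$ and three atoms: the endpoints, and a point where $\varphi$ differs from its chord. The centered versions of $X_1$ and $\varphi(X_1)$ are linearly independent. For each $M$, some function $X_2$ of $X_1$ therefore has $\Cov(X_2,X_1)=M$ and $\Cov(X_2,\varphi(X_1))=-M$. Set the other coordinates to zero. The left side of \eqref{eq:criterion} is
\[
\varphi'(\bar x)\bigl[\operatorname{Var}(X_1)\Cov(X_1,\varphi(X_1))-M^2\bigr],
\]
which is negative for large $M$, a contradiction.
\end{proof}

The main step toward Theorem~\ref{thm:floor} is an embedding of finite trees in exact diffusion models. A \emph{plan} is a finite rooted tree with a point of $\Omega$ at each node and positive transition probabilities on its edges, such that each internal node is the mean of its children. Some internal nodes are marked as \emph{climbs}. A climb has two children $z^-,z^+$, and the segment from $z^-$ to $z^+$ is ascending. The \emph{free law} is the law of the leaf point reached by following the probabilities. The \emph{forced law} is defined in the same way, except that every climb moves to $z^+$.

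\begin{lemma}\label{lem:embed} (Embedding a plan.)
For every plan and $\eta>0$ there is $\epsilon>0$ such that the following holds. For every offline schedule with $\int_0^\epsilon\gamma\ge1$, there is a finitely supported $\mu$ whose features have the free law, and whose searched features are within $\eta$ of the forced law in total variation.
\end{lemma}

\begin{proof}
Number the internal nodes $1,\dots,N$, parents first. Let $Z_j$ be an independent choice of a child of node $j$. At a climb, take $Z_j\in\{0,1\}$, with $1$ standing for $z^+$. These digits determine a leaf point $\chi(Z)$. Whether node $j$ is visited depends only on $Z_{<j}$. If it is visited, then $\E[\chi\mid Z_{\le j}]$ is the point of the chosen child.

Fix $\theta>1$ and $\Lambda>2\theta$, and put $\Lambda_j=\Lambda^{N+1-j}$ and $\epsilon=\Lambda^{-2N-2}$. Since $\sum_j\theta/\Lambda_j<1$, there are times $0=t_0<t_1<\dots<t_N<\epsilon$ with
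\[
\int_{t_{j-1}}^{t_j}\gamma\,dt=\theta/\Lambda_j.
\]
The data point has three groups of coordinates:
\begin{enumerate}
\item[(a)] the features $\chi(Z)$;
\item[(b)] a coordinate $\Lambda_jZ_j$ for each climb $j$;
\item[(c)] for each $j$, a block $r_je_{(Z_j,I_j)}$, where $r_j^2=2\log M/t_j$, the $I_j$ are independent and uniform on $\{1,\dots,M\}$, and the $e_{(z,i)}$ are standard basis vectors.
\end{enumerate}
Call (a) and (b) the plain coordinates. We let $M\to\infty$, then $\Lambda\to\infty$, then $\theta\to\infty$. Only $M$ will depend on the schedule.

\emph{Step 1: block $j$ reveals $Z_j$ at time $t_j$.} For this block, put $\alpha=t/t_j$ and
\[
w_{z,i}=M^{-1}\exp\bigl(r_jY_t^{(z,i)}-r_j^2t/2\bigr).
\]
Under $\PP$, the true index has weight $M^{\alpha-1+o(1)}$ in probability. Given that index, the other weights are independent with mean $1/M$. If $\alpha>1$, the true weight therefore exceeds their sum by a positive power of $M$. If $\alpha<1$, the Gaussian maximal bound shows that the other weights are at most $M^{-(1-\sqrt\alpha)^2+o(1)}$. Also $\sum_iw_{z,i}\to1$ for each $z$. To see this, take $\ell\in(1,2]$ with $\alpha\ell<1$. The inequality $\E|\sum U_i|^\ell\le2\sum\E|U_i|^\ell$ for independent centered variables \citep{vbe} bounds the centered $\ell$th moment of the sum of the other weights by $O(M^{(\ell-1)(\alpha\ell-1)})$.

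The posterior of $(Z,I)$ is proportional to the prior times the plain likelihood times the block weights. The plain likelihood is bounded above and away from zero in probability. So, for $t\in(t_{j-1},t_j)$, the posterior of $Z$ is asymptotically its law given $Z_{<j}$ and the plain observations. At any time after $t_j$, the posterior identifies $Z_{\le j}$ with probability tending to one.

The blocks also contribute nothing to $\nabla\Psi_t$ in the limit. The gradient in block $l$ is controlled by the posterior covariance of that block with $\chi$. For $l\ge j$, its norm is at most $O(r_l)$ times the square root of the largest posterior probability of an index. For $l<j$, it is at most $O(r_l)$ times the posterior probability of a wrong index. Both probabilities are polynomially small in $M$, while $r_l=O(\sqrt{\log M})$.

By \eqref{eq:girsanov}, all these convergences in probability hold under $\QQ$ too, and under any truncation of the schedule.

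\emph{Step 2: search pushes the current climb.} From now on, $o(1)$ denotes convergence to zero in probability as $M\to\infty$ and then $\Lambda\to\infty$. For a climb $l$, equation \eqref{eq:search} and $\Lambda_l^2\epsilon\le\Lambda^{-2}$ give
\[
\Lambda_lY_t^l=\Lambda_l\int_0^t\gamma n^l\,ds+o(1)
\]
uniformly in $t\le\epsilon$ and in the schedule. The same holds for the features with $\Lambda_l$ replaced by $1$. For $t\le t_j$ we have $\int_0^t\gamma\le2\theta/\Lambda_j$. In the $j$th window, the features and the climbs $l>j$ therefore contribute a factor $1+o(1)$ to the likelihood. If $j$ is not a climb, then $Z_j$ keeps its prior law up to $o(1)$. If $j$ is a climb, its log-odds change by
\[
\Lambda_j\int_{t_{j-1}}^t\gamma n^j\,ds+o(1),
\]
which is at most $\theta+o(1)$ in absolute value.

Suppose that $j$ is a visited climb, and let $\pi$ be the posterior probability that $Z_j=1$. The predicted features are within $o(1)$ of the segment $[z^-,z^+]$, and
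\[
\partial_j\Psi_t=\Lambda_j\bigl[\pi(1-\pi)\ip{\nabla v}{z^+-z^-}+o(1)\bigr]\ge c\Lambda_j
\]
with probability tending to one. Here $c>0$ depends only on $v$, the plan and $\theta$. The earlier digits are known, so the other components of the gradient have total norm $O(\Lambda_j/\Lambda)$. Hence $n^j=1-o(1)$. By bounded convergence, the log-odds rise by $\theta+o(1)$ over the window.

\emph{Step 3: search cannot bias the revelation.} Before letting $M\to\infty$, choose $\delta\in(0,t_j-t_{j-1})$ with $\int_{t_j-\delta}^{t_j+\delta}(\gamma^2+\Lambda_j\gamma)\le1/\Lambda$. Let $\QQ'$ be the law obtained by stopping the search at $t_j-\delta$. By Pinsker's inequality, $\QQ$ and $\QQ'$ differ by at most $\Lambda^{-1/2}$ in total variation on $\mathcal F_{t_j+\delta}$. By Step 1, they give $Z_{\le j}$ the same law up to $o(1)$.

Under $\QQ'$, the conditional law of $Z$ given $\mathcal F_{t_j-\delta}$ is exactly the posterior, which Step 2 describes. Thus, in the limit and given $Z_{<j}$, a visited climb has its prior odds multiplied by $e^\theta$, and a node that is not a climb keeps its prior law. Letting $\theta\to\infty$ gives the forced law.
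\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
\emph{Part (i).} The bound on $J(0)$ is Jensen's inequality. Let $u$ be a certificate, and let $q(z)$ be a measurable choice of subgradient. If $\ip{\nabla v(z)}e<0$, then $u(z+\delta e)\le u(z)$ for small $\delta>0$, so $\ip{q(z)}e\le0$. Therefore
\begin{equation}\label{eq:parallel}
q(z)\in[0,\infty)\cdot\nabla v(z)\qquad\text{whenever }\nabla v(z)\ne0.
\end{equation}
Let $m_t$ be the predicted features and $G_t$ their Jacobian in $y$. Under $\QQ$ we have $dm_t=G_t\,dW+c_t\,dt$, where $c_t=\gamma G_tn$. Whenever $c_t\ne0$, we have $\ip{\nabla v(m_t)}{c_t}=\gamma\sigma>0$. The process stays in a compact subset of $\Omega$, on which $q$ is bounded.

Partition $[0,t]$, and let $\underline s$ be the partition point preceding $s$. Convexity gives
\[
\E_\QQ u(m_t)-u(m)\ge\E_\QQ\int_0^t\ip{q(m_{\underline s})}{c_s}\,ds.
\]
By continuity and \eqref{eq:parallel}, the bounded integrand is eventually nonnegative at each $s$ as the mesh tends to zero. Fatou's lemma gives $\E_\QQ u(m_t)\ge u(m)$. Let $t\to\infty$, use $u\le v$, and take the supremum over $u$.

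\emph{Part (ii).} Let $u(z)$ be the infimum, over plans rooted at $z$, of the mean of $v$ under the forced law. Then $\inf_\Omega v\le u\le v$. Joining plans at a new unmarked root shows that $u$ is convex, and so continuous. If the segment from $z$ to $z'$ is ascending, extend it slightly backward and make $z$ a climb with $z^+=z'$. This gives $u(z)\le u(z')$. Thus $u$ is a certificate, and $u\le v^\flat$.

Now make $m$ a climb with children $z^+=m+\delta\nabla v(m)$ and $z^-=m-\delta^2\nabla v(m)$. Attach at $z^+$ a plan that nearly attains $u(z^+)$. Attach at $z^-$ a finite mixture that nearly attains $\hat v(z^-)$. The prior probability of $z^+$ is $\delta/(1+\delta)$. For small $\delta$, the free value is close to $\hat v(m)$ and the forced value is close to $u(m)$. Apply Lemma~\ref{lem:embed}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
A convex $v$ is its own certificate. For the second claim, let $u$ be a certificate. By \eqref{eq:parallel}, it has a subgradient $c\nabla v(m)$ at $m$, with $c\ge0$. For all small $\delta>0$, the derivative of $v$ in direction $e$ is negative at $x=m+\delta e$. By continuity of $u$, this gives $u(x)\le u(m)$. At $x$, the derivative in direction $e'=e+a\nabla v(m)$ is also negative for small $a>0$. For small $a'>0$, therefore,
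\[
u(m)\ge u(x+a'e')\ge u(m)+c\,aa'|\nabla v(m)|^2.
\]
So $c=0$, and $m$ minimizes $u$. Hence $u(m)\le\inf_\Omega v$. The constant $\inf_\Omega v$ is itself a certificate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:late}]
Assume that $H>0$, and put $\ell=1+H$ and $U_t=\int_{t_-}^t\tr(LA_s^2)\,ds$. Apply It\^o's formula to $v(D_t(Y_t))$ under $\QQ$ and under $\PP$. The two laws agree up to $t_-$. By H\"older's inequality and \eqref{eq:girsanov}, the error is at most
\[
\tfrac12(\E_\QQ U_\infty+\E_\PP U_\infty)\le\tfrac{e+1}2\,\|U_\infty\|_{L^\ell(\PP)}.
\]
The rest of the upper bound is under $\PP$. The vector $G=\sqrt{t_-}(X-Y_{t_-}/t_-)$ is standard Gaussian. Put $\zeta=\ip G{LG}$. A conditional mean minimizes quadratic error, so
\[
\E[U_\infty-U_t\mid\mathcal F_t]=\tr(LA_t)\le\E[\zeta\mid\mathcal F_t]/t_-.
\]
Following \citet{garsia}, we obtain
\[
\E U_\infty^\ell=\ell\,\E\int(U_\infty-U_t)\,d(U_t^{\ell-1})\le\frac{\ell}{t_-}\E[\zeta U_\infty^{\ell-1}].
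\]
All moments are finite, by the same identity and the boundedness of $A_t$. Hence $\|U_\infty\|_\ell\le\ell\|\zeta\|_\ell/t_-$. Gaussian integration by parts gives $\E\zeta^\ell\le(\tr L+2H\|L\|)\E\zeta^{\ell-1}$, so $\|\zeta\|_\ell\le\tr L+2H\|L\|$. This proves the bound.

For sharpness, take $X=\pm R$ with equal probabilities, $v(x)=-x^2/2$, and $\gamma=4R$ on $[t_-,2t_-]$. Then $H=8R^2t_-$ and $J(\gamma)=J(0)$. In the time $R^2t$, the process $y=RY$ has unit diffusion coefficient and drift $\tanh y-4\sgn y$, over an interval of length $H/8$. It starts at $|y|=H/8+O(\sqrt H)$ in probability, so it reaches zero within half the interval with probability tending to one. Since $\sigma=R^3|\tanh y|/\cosh^2y$, the ergodic theorem gives $\E_\QQ\int\gamma\sigma\,dt\ge cR^2H=cH^2/(8t_-)$ for large $H$.
\end{proof}

\section{Proofs of the Results in Sections \ref{sec:heavy} and \ref{sec:alg}}\label{app:heavy}

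Compact support implies that $D_t$ and all its spatial derivatives are bounded. The same then holds for the heavy score $\Psi_t$ on $[t_-,t_+]$. The law of $\Psi_t$ under $p_t$ does not depend on $t$. For a function $f$, let $\pi_t^f\propto e^{f(\Psi_t)}p_t$. Its normalizing constant, and the law of $\Psi_t$ under it, are also independent of $t$.

\begin{lemma}\label{lem:invariant} (Invariant tilts.)
Let $f$ be smooth and nondecreasing. While $\gamma=\frac12f'(\Psi_t)\sigma$, the searched sampler carries $\pi^f_t$ to $\pi^f_{t'}$ as the level moves from $t$ to $t'$.
\end{lemma}

\begin{proof}
The drift is $\dot tF_t+\frac12g^2\nabla\log\pi_t^f$. By \eqref{eq:conserved}, $\pi^f_t$ satisfies the continuity equation of the probability flow, and it is stationary for the Langevin part. So it solves the forward equation. The drift has bounded spatial derivatives, so this solution is unique among probability laws.
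\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rules}]
\emph{Sufficiency.} Suppose first that the clock is divided into $N$ phases, and that phase $j$ uses $\beta=f_j'$ with $f_j$ smooth. Put $f_0=0$. The cooling condition says that each $f_j-f_{j-1}$ is nondecreasing.

Fix $c$. Let $\varphi_j(y)$ be the probability that the final score is at most $c$, starting from $y$ at the end of phase $j$. At that time, put $\psi_j=\varphi_j-\mathbf 1\{\Psi\le c\}$. We prove by backward induction that
\[
\pi^{f_j}(\psi_j)\le0,
\]
where each tilt is taken at the time at which its integrand is defined. This is clear for $j=N$, since $\psi_N=0$. If it holds for $j$, then Lemma~\ref{lem:invariant} gives $\pi^{f_j}(\psi_{j-1})\le0$. The function $\psi_{j-1}$ is nonpositive where $\Psi\le c$ and nonnegative elsewhere, and $w=e^{f_{j-1}-f_j}$ is nonincreasing. Hence
\[
\pi^{f_j}\bigl(w(\Psi)\psi_{j-1}\bigr)\le w(c)\,\pi^{f_j}(\psi_{j-1})\le0.
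\]
The left side is a positive multiple of $\pi^{f_{j-1}}(\psi_{j-1})$, which completes the induction. The case $j=0$ is the required dominance.

A general $\beta$ is a uniform limit, on the compact range of scores, of functions that are piecewise constant in time and smooth in $s$. Mollifying in $s$ preserves nonnegativity and monotonicity in time. The searched laws converge in total variation, by Girsanov's theorem and Pinsker's inequality.

\emph{Necessity: the instances.} Let the data equal $-R$ with probability $1-\delta$ and $R$ with probability $\delta$. Then $p_t$ is a mixture of $N(-tR,t)$ and $N(tR,t)$, and $T_t$ is a diffeomorphism of $\R$ onto $(-R,R)$. At a chosen level $t$, any smooth function $\psi$ with compactly supported derivative therefore equals $\Psi_t$ for some smooth verifier. We use samplers with $g=0$ except during one or two pauses, where $g=1$.

The probability flow preserves the score. During a pause at level $t$, the law converges in total variation to the invariant density of a one-dimensional diffusion. This density is proportional to $p_te^U$, where
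\[
U'=2\Gamma(t,\psi,|\psi'|)\sgn\psi'.
\]

\emph{Necessity of proportionality.} Suppose that $\Gamma(t,s,\sigma_1)/\sigma_1>\Gamma(t,s,\sigma_2)/\sigma_2$ for some $\sigma_1,\sigma_2>0$. Consider a tooth that rises from $s$ to $s+a$ with slope $\sigma_1$ and returns with slope $-\sigma_2$. Round its corners on a set of length $o(a)$, keeping the slopes bounded. Across the tooth, $U$ increases by
\[
2a\Bigl(\frac{\Gamma(t,s,\sigma_1)}{\sigma_1}-\frac{\Gamma(t,s,\sigma_2)}{\sigma_2}+o(1)\Bigr).
\]
Fix $a$ so small that this is positive.

Let $\psi=1$ to the left of $-tR/2$ and $\psi=0$ to the right of $tR/2$. In between, place fixed transitions from $1$ to $s$ and from $s$ to $0$, separated by a number of teeth proportional to $R$. Then $U$ increases by order $R$ from the left mode to the right mode, and its oscillation is $O(R)$. The middle interval has $p_t$-mass at most $e^{-cR^2}$. As $R\to\infty$, the invariant mean score thus tends to $0$, while the unsearched mean tends to $1-\delta$. A long pause and a small $\delta$ give $J(\gamma)\le\eta$ and $J(0)\ge1-\eta$. So a safe rule has the form $\Gamma=\frac12\beta(t,s)\sigma$.

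\emph{Necessity of monotonicity.} Take such a rule and levels $t_a<t_b$. Let $f_a$ and $f_b$ be primitives of $\beta(t_a,\cdot)$ and $\beta(t_b,\cdot)$. Let $\phi$ be smooth and equal to one constant outside a compact set. Prescribe the score at level $t_b$ by $\psi=c$ on $y\le-1$ and $\psi(y)=\phi(y-t_bR)$ on $y\ge1$, with a fixed interpolation. Pause at $t_a$ and at $t_b$. As the first pause grows, the law on arrival at $t_b$ tends to $\pi^{f_a}_{t_b}$.

Next let $R\to\infty$, keeping the second pause fixed. With $\nu=N(0,t_b)$, the mass of the right mode on arrival tends to
\[
\omega=\frac{\delta\,\nu(e^{f_a(\phi)})}{(1-\delta)e^{f_a(c)}+\delta\,\nu(e^{f_a(\phi)})}.
\]
Within distance $t_bR/2$ of either mode, $\nabla\log p_{t_b}$ differs uniformly by $o(1)$ from the corresponding Gaussian score. With probability tending to one, the path stays in this region throughout the pause. So the two modes evolve separately in the limit. Finally let the second pause grow. The law of the final score then tends, in total variation, to
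\begin{equation}\label{eq:twomode}
(1-\omega)\,(\text{point mass at }c)+\omega\,(\text{law of }\phi\text{ under }\nu_b),
\qquad\nu_b\propto e^{f_b(\phi)}\nu.
\end{equation}
The unsearched limit is the same expression with $f_a=f_b=0$.

Suppose that $\beta(t_a,\cdot)>\beta(t_b,\cdot)$ at some score, and hence on an interval $[s_-,s_+]$. Choose $c\in(s_-,s_+)$ so close to $s_+$ that $f_a(c)-f_a(s_-)>f_b(s_+)-f_b(s_-)$. Let $\phi=s_-$ except for a narrow bump with maximum $s_+$. In \eqref{eq:twomode}, the ratio of the searched to the unsearched probability of exceeding $c$ is at most $(\omega/\delta)\,e^{f_b(s_+)}/\nu(e^{f_b(\phi)})$. As $\delta$ and the width of the bump tend to zero, this bound tends to
\[
\exp\bigl(f_a(s_-)-f_a(c)+f_b(s_+)-f_b(s_-)\bigr)<1.
\]
So the rule is not safe.

If the rule does not depend on $s$, then $f_a(s)=\beta_as$ and $f_b(s)=\beta_bs$, with $\beta_a>\beta_b\ge0$. Take $c=1$, and let $0\le\phi\le M$ be a bump for which $\nu(\phi>0)$ and $\nu(\phi=M)$ are both of order $e^{-(\beta_a+\beta_b)M/2}$. As $M\to\infty$, we have $\omega\to1$ and $\nu(\phi e^{\beta_b\phi})\to0$. The searched mean tends to $0$ and the unsearched mean to $1-\delta$. Together with the sawtooth construction, this proves the last claim.
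\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Let $\rho$ be the searched density, and write $\rho=qw$ with $q=p_te^{\beta\Psi}$. The forward equation becomes
\[
\partial_\tau w=-\dot t\ip{F_t}{\nabla w}+\tfrac12g^2\bigl(\Delta w+\ip{\nabla\log q}{\nabla w}\bigr)-\dot t\,(\beta'\Psi+\beta\mathcal D\Psi)\,w,
\]
with initial value $e^{-\beta\Psi}$. By the Feynman--Kac formula, $w$ is bounded above and away from zero and has bounded spatial derivatives. This justifies the integrations by parts below.

\emph{Part (i).} Put $K=\KL(\rho\|p_t)$ and $G=(\rho-p_t)(\Psi)$. Both start at zero, and
\begin{align*}
\dot K&=-\tfrac12g^2\rho\bigl(\ip{\nabla\log w+\beta\nabla\Psi}{\nabla\log w}\bigr),\\
\dot G&=\dot t\,(\rho-p_t)(\mathcal D\Psi)-\tfrac12g^2\rho\bigl(\ip{\nabla\Psi}{\nabla\log w}\bigr).
\end{align*}
Thus $\dot G\ge\dot K/\beta-\dot t\osc(\mathcal D\Psi)$. Since $K\ge0$ and $1/\beta$ is nonincreasing, integration by parts gives $\int\dot K/\beta\,d\tau\ge K(\tau_+)/\beta(t_+)$.

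\emph{Part (ii).} Here the last term in the equation for $w$ vanishes. Normalize $q$ to be a probability density. Then $\frac d{dt}\chi^2(\rho\|q)=-q(|\nabla w|^2)$, and the initial divergence is at most $C$. For $t\le(2R^2)^{-1}$, we have $-\nabla^2\log p_t=I/t-A_t\succeq I/(2t)$, so $p_t$ has Poincar\'e constant at most $2t$. Tilting by a function whose maximum is at most $C$ times its minimum multiplies this constant by at most $C$ \citep{holley}. The divergence therefore decays at rate at least $1/(2Ct)$ up to $(2R^2)^{-1}$, and it does not increase afterward.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:start}]
Differentiating the Girsanov density shows that the derivative of $J$ at $\epsilon=0$ is
\[
\tfrac12\E_\PP\Bigl[S_+\int\beta g\,\ip{\nabla\Psi}{dW}\Bigr].
\]
This is linear in $\beta$. By Fubini's theorem, it suffices to compute it for a unit step at time $\tau$. In that case Lemma~\ref{lem:invariant} gives $\E_\QQ[e^{\epsilon S_\tau}S_+]=\E_\PP[e^{\epsilon S_+}S_+]$. Differentiating this identity shows that the derivative of $J$ is $\E_\PP[S_+^2-S_\tau S_+]$. This equals $\mathcal R(\tau)$, because $S_\tau$ and $S_+$ have the same law under $\PP$. The formula for the budget follows from Fubini's theorem, since $\QQ\to\PP$ in total variation. Finally, $d\beta$ is an arbitrary finite nonnegative measure, so the ratio of the two integrals has supremum $\sup_{\mathcal C>0}\mathcal R/\mathcal C$, approached by point masses.
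\end{proof}

\end{document}
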